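\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\Soft}{\mathrm{Soft}}
\newcommand{\Hard}{\mathrm{Hard}}
\newcommand{\Expl}{\mathrm{Expl}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}

\title{Up to polynomial factors, counting is the only obstacle to sparse attention in exact, noise-tolerant single-query networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpretable networks for regulatory genomics report a motif instance when an attention head concentrates on it. Dense attention gives no such report, but it can be exponentially more efficient, because it can count. We prove that, up to polynomial factors, counting is its only advantage. Suppose that a single-query softmax network of any depth computes a rule correctly on all length-$n$ sequences over a fixed token alphabet, and that its head outputs are needed only to $B\ge\log n$ bits in total. Then, for every $k$, either the rule distinguishes $k$ from $k+1$ among $2k$ disjoint sequence edits, or it is computed by hard attention to $(kB)^{O(1)}$ positions. For every rule defined by a fixed first-order sentence, $(B\log n)^{O(1)}$ positions therefore suffice. The same holds for any black box whose predictions all have faithful $B$-bit explanations by pooled statistics. We also give a first-order rule that needs $B=n^{\Omega(1)}$, although two-party communication arguments cannot show more than $O(\log^2 n)$. The conversion bounds the number of attended positions and does not preserve the number of parameters. It does not cover overlapping convolutional windows on unconstrained DNA.
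\end{abstract}

\section{Introduction}

The regulatory activity of a DNA sequence depends on which motifs it contains and on how they are arranged. A sequence model is most useful to a biologist when it can name the motif instances behind a prediction. ARGMINN \citep{tseng} was designed for this purpose. A convolutional layer marks candidate motifs, and a memory vector then consults these marks through attention heads with one query each. A motif instance is reported when a head gives it most of its weight.

This readout needs attention to be \emph{sparse}: there should be few heads, each concentrated on one position. The main claim for such a design is that interpretability does not cost expressivity. \citet{tseng} support it by representing any first-order motif rule at a fixed length. Their construction spends a head on every term of a disjunctive normal form, so it generally attends to the whole sequence. It leaves open whether a rule that is computed economically with dense attention can also be computed economically with sparse attention.

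Sometimes it cannot. One uniform head decides whether a motif occupies most of the $n$ positions, whereas hard attention must inspect about $n/2$ of them. One might expect many other examples. A head that is accurate to $O(\log n)$ bits delivers an exact weighted sum over the whole sequence, and later layers can choose new weights according to earlier sums. Such checksums could plausibly help even when the rule has nothing to do with counting.

In this work, we show that they help by at most a polynomial. We define the \emph{counting number} of a rule, which depends only on its response to sequence edits. Section~\ref{sec:arch} describes the networks, and Section~\ref{sec:theory} states our results: \textbf{1)} for every rule, the number of hard attention steps is determined, up to a polynomial, by the counting number and the number of bits that a softmax network must read; \textbf{2)} for rules given by a fixed first-order sentence, softmax networks, hard attention and faithful pooled explanations of arbitrary models have the same cost, up to a polynomial in that cost and $\log n$; and \textbf{3)} softmax networks obey polynomial lower bounds that no two-party split of the input can establish.

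Throughout, the token alphabet is fixed, every token sequence is a possible input, and the network must be correct on all of them under small perturbations of its head outputs. Precision is unrestricted, but each bit of it is charged. The rule need not be regular, monotone or translation invariant.

\section{Related Work}

Attention weights need not explain a prediction \citep{jain}, and \citet{rudin} argues for replacing explained black boxes by interpretable models. Our theorem gives a setting in which such a replacement always exists. Earlier simulation results run in the other direction, from hard attention to softmax \citep{yang,brosamle}. Coresets sparsify a given head, but their worst-case size grows at least linearly in the inverse error \citep{liberty}. Our cost is polynomial in the \emph{logarithm} of the inverse error. This is possible because we preserve the labels without approximating the heads.

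The closest work is that of \citet{barcelo}. They show that the number of steps needed by a one-layer hard attention decoder is the decision-tree rank of \citet{eh}. Our pointer programs are their trees of assignment queries. Up to a polynomial and factors of $\log n$, rank is known to be bounded by the logarithm of the size of a cover by monochromatic subcubes \citep{eh}, by the depth of a tree of conjunctions \citep{dm}, and by the logarithm of randomized tree size \citep{cdmrs}. It is also controlled by the number of monomials in an exact polynomial \citep{klmy} and, for monotone functions, by the number of products of literals in an approximating polynomial \citep{cdl}. We instead start from a cover by level sets of arbitrary sums. Such a set can be exponentially large and contain no subcube with two points. For trees of parities modulo $2$ computing constant-depth circuits, our conclusion follows from Fourier concentration \citep{lmn}. That argument bounds the ordinary decision-tree depth, which cannot be done for integer sums, since they compute OR.

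Many lower bounds for softmax attention split the input between two players and simulate the network by a protocol \citep{sanford,peng}. We show that this method can miss an exponential gap. Our example is the sink function of \citet{cms}, which \citet{cdl} also use to show that their bound for monotone functions fails in general.

Our proof borrows the duality between fractional block sensitivity and fractional certificates \citep{tal}, a disambiguation argument of \citet{ahhm}, and the idea that a monochromatic region lowers matrix rank \citep{nw}. The main new steps are Lemmas~\ref{lem:spread} and~\ref{lem:potential}.

\section{Single-Query Architectures}
\label{sec:arch}

A \emph{rule} is a function $f:\Gamma^n\to\{0,1\}$, where $n\ge2$ and $\Gamma$ is an alphabet of $q\ge2$ tokens. A token can be thought of as a motif call or as background. An \emph{instance} is a pair $(i,a)\in[n]\times\Gamma$, and it is \emph{present} in $x$ if $x_i=a$. Logarithms are binary. Unless stated otherwise, implied constants depend only on $q$.

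\subsection{Dense attention}

A \emph{single-query network} starts from a fixed memory $m_0$. In layer $l$, each head $h$ computes
\begin{equation}
\label{eq:head}
o_{l,h}=\frac{\sum_i \exp\big(s_{l,h}(m_{l-1},i,x_i)\big)\,v_{l,h}(m_{l-1},i,x_i)}{\sum_i \exp\big(s_{l,h}(m_{l-1},i,x_i)\big)},
\end{equation}
where the scores $s_{l,h}$ are real and the values $v_{l,h}$ lie in $[-1,1]^{d_{l,h}}$. The new memory $m_l$ is a function of $m_{l-1}$ and these outputs, and the label is a function of the last memory. All of these functions are arbitrary and may depend on $n$.

The network computes $f$ \emph{at precision $p\in\mathbb{N}$} if it returns $f(x)$ for every $x\in\Gamma^n$, even when each coordinate of each head output is adversarially changed by at most $2^{-p}$. Its \emph{bandwidth} is $(p+\log n)\sum_{l,h}d_{l,h}$. We write $\Soft(f)$ for the least bandwidth of a network computing $f$.

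After rescaling its values, the syntax builder of ARGMINN is a special case. There the query is linear in the memory, the keys and values are linear in the concatenated token and positional encoding, and $m_l=m_{l-1}+\mathrm{MLP}((o_{l,h})_h)$. Letting the tokens vary freely agrees with the expressivity proof of \citet{tseng}, which places no constraints between activations at different positions.

The complete ARGMINN, including its convolution of width $w$, is a special case on any \emph{slot library}. This is a set of DNA sequences with $n$ slots, each filled freely with one of $q$ words of equal length, and separated by fixed spacers of at least $w-1$ bases. No window meets two slots. Assign each window to the slot it meets, or to any slot if it meets none. The windows of a slot then act as one position in \eqref{eq:head}, whose score is their log-sum-exp and whose value is their weighted mean.

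\subsection{Sparse attention}

A \emph{pointer program} proceeds in steps. In each step it ranks all instances, in an order that may depend on earlier answers, and receives the highest-ranked instance that is present. At the end it outputs a label. We write $\Hard(f)$ for the least worst-case number of steps needed to compute $f$.

The trace of a pointer program is a faithful explanation. Every sequence that keeps the returned instances, and avoids those ranked above them, has the same label.

\subsection{Pooled explanations and counting}

A \emph{$K$-bit statistic} is a map $\phi(x)=\sum_i\phi_i(x_i)$ into an abelian group that takes at most $2^K$ values on $\Gamma^n$. A \emph{class} is a level set of such a map. It \emph{explains} its members if $f$ is constant on it. For example, a class can state that certain instances are present, that a motif is absent from one region, and that another motif occurs seven times in a second region. Let $\Expl(f)$ be the least integer $K\ge\log n$ such that $\Gamma^n$ is covered by at most $2^K$ explaining classes of $K$-bit statistics. Different classes may use different statistics. This definition refers neither to the model that computes $f$ nor to the method that finds the explanations.

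An \emph{edit} of a sequence replaces the tokens at some positions, which form its \emph{support}. For $k\ge1$, the rule $f$ \emph{counts to $k$} if there are a sequence and $2k$ edits with disjoint supports such that $f$ takes one value whenever exactly $k$ of the edits are applied, and the other value whenever exactly $k+1$ are applied. The \emph{counting number} $\kappa(f)$ is the largest such $k$, or $0$ if there is none. A sharp threshold on the number of sites in a cluster is the basic example.

\section{Theoretical results}
\label{sec:theory}

A rule can need many attended positions because dense networks also find it expensive, or because it counts. Our main theorem says that there is no third reason.

\begin{theorem}
\label{thm:main}
Let $f:\Gamma^n\to\{0,1\}$ be nonconstant.
\begin{enumerate}
\item[(a)] $\kappa(f)\le\Hard(f)$, $\ \Expl(f)=O(\Soft(f))$, and $\Soft(f)=O(\Hard(f)\log n)$.
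\item[(b)] $\Hard(f)=O\big((\kappa(f)+1)^{12}\,\Expl(f)^{50}\big)$. In particular,
\[
\Hard(f)=O\big((\kappa(f)+1)^{12}\,\Soft(f)^{50}\big).
\]
\item[(c)] For $r=\Hard(f)$, an ARGMINN syntax builder with $r$ layers, one-hot token and positional encodings, and $n^{O(r)}$ parameters computes $f$. On every input, each head puts weight at least $0.99$ on one position, and at most $qr$ distinct positions are selected in this way.
\end{enumerate}
\end{theorem}

Call a family of rules \emph{first-order} if a single first-order sentence defines it at every length. The sentence may quantify over positions, test tokens, and use arbitrary predicates on positions, such as order and spacing. These rules cannot count far, so the obstacle disappears.

\begin{corollary}
\label{cor:fo}
For every first-order family $f_n:\Gamma^n\to\{0,1\}$ of nonconstant rules, there is a constant $c$ such that, for all large $n$,
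\[
\Hard(f_n)\le \Soft(f_n)^{50}\log^c n
\qquad\text{and}\qquad
\Hard(f_n)\le \Expl(f_n)^{50}\log^c n .
\]
Hence, if one of $\Soft(f_n)$, $\Expl(f_n)$ and $\Hard(f_n)$ is polylogarithmic in $n$, then all three are.
\end{corollary}

Thus, if any model of a first-order rule has short pooled explanations on all inputs, then an ARGMINN syntax builder computes the same rule by attending to few positions. The argument also gives a new kind of lower bound.

\begin{theorem}
\label{thm:sink}
There is a first-order family $f_n:\{0,1\}^n\to\{0,1\}$, defined for $n=\binom m2$, with $\Expl(f_n)=\Omega(n^{1/15})$ and $\Soft(f_n)=\Omega(n^{1/15})$. Yet under every split of the positions between two players, $f_n$ has a deterministic protocol with $O(\log^2 n)$ bits.
\end{theorem}

Complete proofs are in Appendix~\ref{app:proofs}. The idea behind Theorem~\ref{thm:main}(b) is as follows. A statistic with few values carries little information about most positions. The effect of changing such a position can therefore be reproduced by edits elsewhere, and we measure the space needed for this by a \emph{price}. Suppose that the label of a typical sequence can be flipped without relying on any particular position. Then part of the flip can be cancelled, and the remainder has so low a price that it can be copied and reversed many times on disjoint supports. Two classes of opposite labels see only the number of copies, so the rule counts.

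If the rule does not count, it follows that fixing a few positions can force the label, and that this remains true after any restriction of the tokens. A potential that combines matrix ranks over all splits of the sequence turns these certificates into a pointer program.

\subsection{Why the hypotheses are needed}

Three examples over $\{0,1\}$ show that the main restrictions cannot be dropped. In each, an adversary answers a pointer step with the highest-ranked instance consistent with the positions fixed so far, and then fixes that position.

\emph{Counting.} Majority has $\Soft=O(\log n)$ and $\Hard=\Omega(n)$.

\emph{Precision.} For even $n$, consider the first-order rule that $x_{2j-1}=x_{2j}$ for all $j$. It holds exactly when $\sum_j2^{-j}(x_{2j-1}-x_{2j})=0$, so one scalar head computes it if precision is free. An adversary who fixes both members of a pair together forces $n/2$ pointer steps.

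\emph{Correctness on all inputs.} One head of constant precision separates sequences with at most $n/3$ ones from those with at least $2n/3$. Some first-order rule does so too \citep{ajtai}. Every pointer program that does so needs at least $n/3$ steps.

\section{Discussion}

For exact single-query classifiers of token sequences, we have determined the cost of sparse attention up to a polynomial. Beyond the cost of dense attention, it is governed by a property that can be stated as a mutagenesis experiment: whether the label depends on the exact number of many interchangeable edits. This suggests that the dense heads of a genomic model are best reserved for rules of that kind, such as thresholds on the number of binding sites.

The result is an existence theorem. We have not optimized its exponents, which are too large to be informative at current sequence lengths. It does not say that training finds the sparse network. When the number of steps is polylogarithmic, that network has quasi-polynomially many parameters. Two extensions remain open: replacing the fixed alphabet by a bound polylogarithmic in its size, and allowing overlapping windows on unconstrained DNA, where neighboring tokens constrain each other.

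\appendix
\section{Supplementary Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}, parts (a) and (c)}

\head{Pointer programs cannot count}

Suppose that $f$ counts to $k$, and restrict attention to the sequences described by the $2k$ bits that say which edits are applied. Each token depends on at most one bit. Answer each pointer step with the highest-ranked instance that is present in some completion of the bits fixed so far, and fix at most one more bit to make it present. This answer is correct for all remaining completions. After $k-1$ steps there are still completions of weights $k$ and $k+1$. Hence $\Hard(f)\ge k$.

\head{From softmax heads to explanations}

Take a network of precision $p$ and bandwidth $B$, and put $\Lambda=n2^p$. We describe one admissible perturbed run on each input $x$. At a given head and memory, rank the instances by score, breaking ties in a fixed way. Let $(i^*,a^*)$ be the top instance present in $x$. Give weight $\omega=0$ to the instances ranked above it, and weight $\omega(i,a)=\Lambda\exp(s(i,a)-s(i^*,a^*))\le\Lambda$ to all others. Coordinate $j$ of the head output is $N_j/Z$, where
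\[
Z=\sum_i\omega(i,x_i),\qquad N_j=\sum_i\omega(i,x_i)\,v_j(i,x_i).
\]
Round each summand to a nearest integer to obtain $\tilde Z$ and $\tilde N_j$. Each sum changes by at most $n/2$. Since $|N_j|\le Z$ and $\tilde Z\ge\Lambda$,
\[
\Big|\frac{\tilde N_j}{\tilde Z}-\frac{N_j}{Z}\Big|\le\frac{|\tilde N_j-N_j|+|\tilde Z-Z|}{\tilde Z}\le 2^{-p}.
\]
Continue the run with the outputs $\tilde N_j/\tilde Z$. It ends with the label $f(x)$.

The transcript of this run lists $(i^*,a^*)$, $\tilde Z$ and all $\tilde N_j$ for every head. There are $2^{O(B)}$ transcripts, and each determines all memories, rankings and weights, as well as the label. By induction on the layers, a sequence has a given transcript exactly when, for each head, it contains the recorded top instance, it contains zero instances of higher rank, and its rounded sums have the recorded values. These conditions prescribe the value of one integer vector statistic with $2^{O(B)}$ possible values. Thus $\Expl(f)=O(B)$.

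\head{From pointer programs to networks}

To simulate a pointer step, keep the earlier answers in memory and use one head whose scores follow the ranking with large gaps. Let its scalar values name the instances on a grid of spacing $1/(nq)$. Precision $O(\log n)$ suffices to decode the answer, so $\Soft(f)=O(\Hard(f)\log n)$.

For part (c), write the program as a tree with all leaves at depth $r$. As in the expressivity proof of \citet{tseng}, we omit normalization layers and start from the all-ones memory. The memory has one coordinate for each node. Layer $l$ will add $1$ to the coordinate of the node reached at depth $l$. The root coordinate stays equal to $1$, so the indicator of having reached any given node is linear in the memory.

Layer $l$ has a head $(j,a)$ for each $j\le l$ and $a\in\Gamma$, with identity key and value maps. Its query gives position $i$ the score $C\,(n\mathbf 1[x_i=a]+\beta(i))$. Here $\beta:[n]\to\{0,\dots,n-1\}$ is the bijection that orders the instances $(i,a)$ as step $j$ does. This query is a linear function of the indicators at depth $j-1$. For large $C$, the head concentrates on one position, which is the best position carrying $a$ if there is one. This position does not depend on $l$, so at most $qr$ positions are selected.

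Take $C$ so large that the concatenated output $o$ of layer $l$ is within $1/100$, in the $\ell_1$ norm, of the concatenated encodings of the selected positions. The latter is a binary vector with $2ql$ ones, and it determines the first $l$ answers. For each of its at most $(nq)^{ql}$ possible values $y$, put $e=4(\langle y,o\rangle-2ql)$. Then $\mathrm{ReLU}(e+2)-\mathrm{ReLU}(e+1)$ is $1$ if $y$ is the true value and $0$ otherwise. An MLP with one hidden layer therefore computes the indicator of the next node exactly. The label is linear in the leaf indicators. \qed

\subsection{Proof of Theorem \ref{thm:main}, part (b)}

Put $K=\Expl(f)$ and $k=\kappa(f)+1$. Fix a cover by at most $2^K$ explaining classes. Note that $K\ge\log n\ge1$ and that $f$ does not count to $k$. Let $M$ be the least power of two with
\begin{equation}
\label{eq:M}
M\ge8K\qquad\text{and}\qquad nq^2e^{-M/8}\le2^{-2K-5}.
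\end{equation}
Then $M=O(K)$. Define
\begin{equation}
\label{eq:params}
\tau=\frac1{2q^2},\quad \Pi=\frac{4KM}{\tau},\quad R=20k\Pi,\quad
\alpha=\frac1{8MR},\quad \gamma=\frac1{2R},\quad \eta=\frac{\tau\alpha\gamma}{32K^2}.
\end{equation}
Here $R$ is an integer and $1/\eta=O(k^2K^7)$.

A \emph{box} on $U\subseteq[n]$ is a product $\Omega=\prod_{i\in U}\Gamma_i$ of nonempty subsets of $\Gamma$. For $T\subseteq U$ we write $\phi(u_T)=\sum_{i\in T}\phi_i(u_i)$. This partial sum takes no more values than $\phi$ does. The \emph{effect} of an edit is the change that it causes in $\phi$. Effects of edits with disjoint supports add.

We use one fact about mutual information. Let the $u_i$ be independent, let $Z$ be a function of them, and put $c_i=I(u_i;Z\mid u_{<i})$. Then
\begin{equation}
\label{eq:info}
\sum_i c_i\le H(Z),\qquad I(u_S;Z)\le\sum_{i\in S}c_i\quad\text{for every set }S.
\end{equation}
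Both follow from the chain rule, because by independence $I(u_i;Z\mid u_{S'})=I(u_i;Z,u_{S'})$ is nondecreasing in $S'\not\ni i$.

\head{Prices}

Fix a statistic $\phi$, a box $\Omega$ on $U$, and a set $V\subseteq U$ in which edits will be made. Let $u$ be uniform on $\Omega$. A \emph{demand at $i\in U$} is a group element $\phi_i(a)-\phi_i(b)$ with $a,b\in\Gamma_i$. For a rate $\theta$, let $T$ contain each position of $U$ independently with probability $\theta$, independently of $u$. Put
\[
\ell_\theta(i)=\E_T\, I\big(u_i;\ \phi(u_{(T\cap V)\cup\{i\}})\big),
\]
and call $i$ \emph{$\theta$-cheap} if $\ell_\theta(i)\le\tau$.

\emph{If $i$ is $\theta$-cheap, then each demand at $i$ is, with probability at least $1/2$ over $u$ and $T$, the effect of an edit of $u$ inside $\Omega$ with support in $T\cap V$.} To see this, fix $T$ and put $T'=(T\cap V)\setminus\{i\}$. Let $\epsilon$ be the probability that no edit on $T'$ has effect $\phi_i(a)-\phi_i(b)$. With probability at least $\epsilon/q$, this happens and $u_i=a$. The value of $\phi(u_{T'\cup\{i\}})$ then rules out $u_i=b$, so it lowers the entropy of $u_i$ by at least $\log(q/(q-1))\ge1/q$. No value raises this entropy, as $u_i$ is uniform. The mutual information is therefore at least $\epsilon/q^2$, and $\E_T\,\epsilon\le q^2\tau=1/2$.

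Define the \emph{price} $\pi(i)$ to be $0$ if $\phi_i$ is constant on $\Gamma_i$. Otherwise it is the least $\theta\in\{1/M,1/(2M),1/(4M),\dots\}$ at which $i$ is cheap, or $1$ if there is none. The least rate exists: a nonzero demand can be met only if $T\ne\emptyset$, so every cheap rate is at least $1/(2n)$. A demand at $i$ has price $\pi(i)$, and prices of sets and lists are sums.

Let $\Theta=\{2^{-j}/M:0\le j\le K+2\}$, so that $|\Theta|\le4K$. A position of price $1$ is not $(1/M)$-cheap. Any other positive price has the form $2\theta$, where $\theta\in\Theta$ and the position is not $\theta$-cheap. Consequently, if for every $\theta\in\Theta$ at most $\sigma/\theta$ positions of a set $S$ fail to be $\theta$-cheap, then
\begin{equation}
\label{eq:price}
\pi(S)\le\sigma M+2\sigma|\Theta|\le2\sigma M.
\end{equation}

Call $u\in\Omega$ \emph{rich for $(\phi,V)$} if every finite list of demands of total price at most $1/4$, with repetitions allowed, can be met as follows: each demand is the effect of an edit of $u$ inside $\Omega$, and these edits have pairwise disjoint supports in $V$.

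\begin{lemma}
\label{lem:rich}
A uniform $u\in\Omega$ fails to be rich with probability at most $nq^2e^{-M/8}$.
\end{lemma}

\begin{proof}
Give each position of $V$ an independent uniform time in $[0,1)$. Fix a demand of price $\theta\in(0,1/M]$, and cut $[0,1)$ into $1/\theta$ dyadic intervals. Call an interval \emph{good} if the demand can be met using only positions whose times lie in it. Each interval is good with probability at least $1/2$.

We use the following facts from \citet{dr}. When balls are thrown independently into bins, with distributions that may depend on the ball, the indicators of the ball--bin pairs are negatively associated. Nondecreasing functions of disjoint sets of them are again negatively associated. Negatively associated variables satisfy the Chernoff--Hoeffding bounds.

Regard each position as a ball, thrown into the bin given by its interval and its token. Goodness of an interval is an OR, over all edits with the required effect, of an AND of indicators of that interval's bins. Hence fewer than a quarter of the intervals are good with probability at most $e^{-1/(8\theta)}\le e^{-M/8}$. There are at most $nq^2$ demands. It remains to show that $u$ is rich if each of those with price in $(0,1/M]$ has at least a quarter of its intervals good.

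Take a list of total price at most $1/4$. It has no demand of price $1$, and demands of price $0$ are met by empty edits. Treat the others in order of nonincreasing price, giving each an unused good interval. When a demand of price $\theta$ is reached, the used intervals have total length at most $1/4-\theta$, and they form a union of dyadic intervals of length $\theta$. Some good interval is therefore unused.
\end{proof}

\head{Spread changes force counting}

\begin{lemma}
\label{lem:spread}
Let $\Omega$ be a box on $U\subseteq[n]$ and let $A$ be a class of the cover. Let $(X,Y)$ be a random pair of sequences such that:
\begin{enumerate}
\item[(i)] always $X\in A$ and $f(Y)\ne f(X)$;
\item[(ii)] always $X_U,Y_U\in\Omega$, and $X$ and $Y$ agree outside $U$;
\item[(iii)] $\Pr[X_U=u]\le2^{K+1}/|\Omega|$ for every $u\in\Omega$.
\end{enumerate}
Then $\Pr[X_i\ne Y_i]>\eta$ for some position $i$.
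\end{lemma}

\begin{proof}
Suppose not. We show that $f$ counts to $k$. Let $\phi^0$ be the statistic of $A$, and let $W$ be the first class of the cover that contains $Y$. For each possible value $w$ of $W$, put
\[
C_w=\{i\in U:\Pr[X_i\ne Y_i\mid W=w]>\gamma\}.
\]
By Markov's inequality, $\Pr[i\in C_W]\le\eta/\gamma$ for every $i$.

\smallskip\noindent\underline{Step 1: choosing the opposite class.}
With $u$ and $T$ as above, put $J_\theta(C)=\E_T\,I(u_{T\cap C};\phi^0(u_T))$. Applying \eqref{eq:info} for each fixed $T$ gives $\E_W J_\theta(C_W)\le K\eta/\gamma$. Thus, with probability at least $3/4$,
\begin{equation}
\label{eq:J}
\sum_{\theta\in\Theta}J_\theta(C_W)\le16K^2\eta/\gamma=\tau\alpha/2.
\end{equation}
With probability at least $1/2$, the value of $W$ has probability at least $2^{-K-1}$. Fix a value $w$ with both properties. Put $C=C_w$ and $V=U\setminus C$. Let $\phi$ be the pair formed by $\phi^0$ and the statistic of $w$. It is a $2K$-bit statistic, and it determines membership in both $A$ and $w$. Write $\pi^0$ for the prices of $(\phi^0,V)$ and $\pi$ for those of $(\phi,V)$.

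\smallskip\noindent\underline{Step 2: bounding the prices.}
We claim that
\begin{equation}
\label{eq:two}
\pi(V)\le\Pi,\qquad \pi^0(C)\le\frac1{4R}.
\end{equation}
By \eqref{eq:info}, $\sum_{i\in T\cap V}I(u_i;\phi(u_{T\cap V}))\le2K$. Taking expectations gives $\theta\sum_{i\in V}\ell_\theta(i)\le2K$. So at most $2K/(\tau\theta)$ positions of $V$ are not $\theta$-cheap for $\phi$, and \eqref{eq:price} gives the first bound.

For the second, let $\theta\in\Theta$, and let $N$ be the set of positions of $C$ that are not $\theta$-cheap for $\phi^0$. For $i\in T\cap C$, the chain rule gives
\[
I\big(u_{T\cap C};\phi^0(u_T)\big)\ge I\big(u_i;\phi^0(u_T)\mid u_{(T\cap C)\setminus\{i\}}\big)=I\big(u_i;\phi^0(u_{(T\cap V)\cup\{i\}})\big).
\]
Apply this to the first element of $T\cap N$, when there is one. Since $T\cap C$ and $T\cap V$ are independent,
\[
J_\theta(C)\ge\tau\Pr[T\cap N\ne\emptyset]\ge\tfrac\tau2\min\{1,\theta|N|\}.
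\]
As $\alpha<1$, \eqref{eq:J} yields $|N|\le\alpha/\theta$. Now \eqref{eq:price} gives $\pi^0(C)\le2\alpha M=1/(4R)$.

\smallskip\noindent\underline{Step 3: choosing one pair.}
Condition on $W=w$. The law of $X_U$ is then at most $2^{2K+2}$ times the uniform law. By Lemma~\ref{lem:rich} and \eqref{eq:M}, $X_U$ is rich for both $(\phi^0,V)$ and $(\phi,V)$ with probability at least $3/4$. The set $\{i\in V:X_i\ne Y_i\}$ has expected $\pi$-price at most $\gamma\Pi$, so its price is at most $2\gamma\Pi=\Pi/R$ with probability at least $1/2$. Fix an outcome $(x,y)$ with all these properties.

Let $z$ agree with $y$ on $C$ and with $x$ elsewhere. Since $z_V=x_V$, every edit of $x$ in $V$ is also an edit of $z$, with the same effect. Moreover, $y$ differs from $z$ on a subset of $V$ of $\pi$-price at most $\Pi/R$.

\smallskip\noindent\underline{Step 4: returning to $A$.}
The difference $\phi^0(x)-\phi^0(z)$ is a sum of demands for $\phi^0$, one at each position of $C$. By \eqref{eq:two}, $R$ copies of this list have total price at most $1/4$. Richness gives $R$ edits of $z$ with disjoint supports in $V$, each of which alone takes $z$ into $A$. One of these supports has $\pi$-price at most $\Pi/R$. Let $z^0\in A$ be the result of that edit.

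\smallskip\noindent\underline{Step 5: making copies.}
Put $\delta_0=\phi(z^0)-\phi(z)$ and $\delta=\phi(y)-\phi(z^0)$. Then $\delta_0$ is a sum of demands for $\phi$ of total price at most $\Pi/R$. Each of $\delta$ and $-\delta$ is such a sum of total price at most $2\Pi/R$. Since $(4k+1)\Pi/R\le1/4$, richness gives $2k+1$ edits of $z$ with disjoint supports: one with effect $\delta_0$, $k$ with effect $\delta$, and $k$ with effect $-\delta$.

Apply the first edit and the $k$ edits of effect $-\delta$. The resulting sequence has statistic $\phi(z^0)-k\delta$. It admits $2k$ disjoint edits of effect $\delta$, namely the $k$ unused edits and the reversals of the $k$ edits of effect $-\delta$. Any $k$ of them give the statistic $\phi(z^0)$, and hence the label $f(x)$. Any $k+1$ of them give $\phi(y)$, and hence the label $f(y)$. So $f$ counts to $k$, a contradiction.
\end{proof}

\head{Short certificates}

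\begin{lemma}
\label{lem:cert}
There is an integer $t\ge1$ with $t=O(k^4K^{16})$ such that, for every box $\Omega$ on $[n]$, there are $x\in\Omega$ and a set $F$ of at most $t$ positions for which $f$ is constant on $\{y\in\Omega:y_F=x_F\}$.
\end{lemma}

\begin{proof}
Assume that $f$ is not constant on $\Omega$. Given $x\in\Omega$, call $y\in\Omega$ \emph{opposite} if $f(y)\ne f(x)$, and put $\Delta(y)=\{i:y_i\ne x_i\}$. Call an opposite $y$, and its set $\Delta(y)$, \emph{minimal} if no opposite sequence differs from $x$ on a proper subset of $\Delta(y)$.

\smallskip\noindent\underline{Step 1: every $x$ has few minimal sets.}
Fix $b\in\Gamma$. To each minimal $y$ associate the partial function on $[n]$ that is $0$ where $y_i=x_i$, is $1$ where $y_i=b\ne x_i$, and is undefined elsewhere. Let $\mathcal H_b$ be the family of these functions. Suppose that it \emph{shatters} a nonempty set $U$, meaning that every binary pattern on $U$ occurs. Then each $u\in\prod_{i\in U}\{x_i,b\}$ extends to a minimal sequence $y^u$.

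At least half of the patterns $u$ have $b$ in at least $|U|/2$ positions. For at least a $2^{-K}$ fraction of those, the sequences $y^u$ lie in one class. Let $X$ be uniform among these sequences. Obtain $Y$ by choosing a uniform position $i\in U$ with $X_i=b$ and resetting it to $x_i$. By minimality, $f(Y)=f(x)\ne f(X)$. Each position changes with probability at most $2/|U|$. Lemma~\ref{lem:spread}, applied to the box $\prod_{i\in U}\{x_i,b\}$, gives $|U|<d:=2/\eta$.

By an argument of \citet{ahhm}, which we recall, at most $(n+1)^{d\log(n+1)}$ total functions suffice to extend all members of $\mathcal H_b$. Let $s(\mathcal H)$ be the number of sets that a family $\mathcal H$ shatters, and let $\mathcal H_{i=j}$ consist of its members with value $j$ at $i$. Then $s(\mathcal H_b)\le(n+1)^d$. Also $s(\mathcal H)\ge s(\mathcal H_{i=0})+s(\mathcal H_{i=1})$, because $i$ can be added to any set shattered by both subfamilies. To extend $h\in\mathcal H_b$, start with $\mathcal H=\mathcal H_b$ and scan the positions. At $i$, predict the value $j$ that maximizes $s(\mathcal H_{i=j})$, with ties broken toward $0$. If $h(i)=1-j$, record a mistake, output $1-j$, and replace $\mathcal H$ by $\mathcal H_{i=1-j}$. Otherwise output $j$. Each mistake at least halves $s(\mathcal H)$, which stays positive since $h\in\mathcal H$. So there are at most $d\log(n+1)$ mistakes, and their positions determine the output.

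For minimal $y$, the set $\Delta(y)$ is the union over $b$ of the sets on which these extensions equal $1$. The number of minimal sets is therefore at most $N=(n+1)^{qd\log(n+1)}$. Put $t=\lceil(\ln N)/\eta\rceil=O(K^2/\eta^2)=O(k^4K^{16})$.

\smallskip\noindent\underline{Step 2: some $x$ has a small hitting set.}
Some class $A$ contains at least a $2^{-K}$ fraction of $\Omega$. Suppose that every $x\in A\cap\Omega$ had a distribution on opposite sequences that changes each position with probability at most $\eta$. Drawing $X$ uniformly from $A\cap\Omega$, and $Y$ from its distribution, would contradict Lemma~\ref{lem:spread}. So some $x$ has no such distribution. By the minimax theorem, there is a distribution $\lambda$ on positions with $\lambda(\Delta(y))>\eta$ for every opposite $y$.

Draw $t$ positions independently from $\lambda$. A given minimal set is missed with probability less than $e^{-\eta t}\le1/N$. Hence some set $F$ of at most $t$ positions meets every minimal set. No opposite sequence agrees with $x$ on $F$.
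\end{proof}

\head{A potential over all splits}

Let $g$ be a real function on a box $\Omega=\prod_{i\in[n]}\Gamma_i$. For $S\subseteq[n]$, let $\rk_S(g)$ be the rank of the matrix of values $g(y)$, with rows indexed by $y_S$ and columns by $y_{[n]\setminus S}$. Put
\[
\varepsilon=\frac1{4t},\qquad Q=4t(t+2),\qquad \Psi(g)=\E_S\,\rk_S(g)^Q,
\]
where $S$ is a uniform subset of $[n]$. Restricting $g$ to a smaller box increases none of the ranks, and the side on which a fixed position lies does not affect them. If $g\ne0$, then $\Psi(g)\ge1$. We write $g|_{F=a}$ for the restriction to $y_F=a$.

\begin{lemma}
\label{lem:potential}
Suppose that $g\ne0$ and $g|_{F=c}=0$, where $|F|\le t$ and $c\in\prod_{i\in F}\Gamma_i$. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] $\Psi(g|_{F=a})\le\Psi(g)/2$ for every $a\in\prod_{i\in F}\Gamma_i$;
\item[(ii)] $\Psi(g|_{i=c_i})\le(1-\frac1{8t})\Psi(g)$ for some $i\in F$.
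\end{enumerate}
\end{lemma}

\begin{proof}
We use Frobenius' rank inequality. For a matrix $G$, a set $P$ of rows and a set $P'$ of columns, it states that
\begin{equation}
\label{eq:frob}
\rk G[P,\cdot]+\rk G[\cdot,P']\le\rk G+\rk G[P,P'].
\end{equation}
Suppose that (i) fails for $a$. For $S\subseteq[n]\setminus F$, put
\[
\rho=\rk_S(g|_{F=a}),\qquad \bar\rho=\max_{E\subseteq F}\rk_{S\cup E}(g).
\]
For uniform $S$ we have $\E\rho^Q>\Psi(g)/2$ and $\E\bar\rho^Q\le2^t\Psi(g)$. Call $S$ \emph{tight} if $\bar\rho\le(1+\varepsilon)\rho$. Since $(1+\varepsilon)^Q\ge2^{t+2}$, the other sets contribute at most $\Psi(g)/4$ to $\E\rho^Q$. Hence
\begin{equation}
\label{eq:tight}
\E\big[\rho^Q\,\mathbf 1[S\text{ is tight}]\big]\ge\Psi(g)/4.
\end{equation}

Fix a tight $S$. For $D\subseteq F$, let $a^D$ agree with $c$ on $D$ and with $a$ on $F\setminus D$, and put $\mu(D)=\bar\rho-\rk_S(g|_{F=a^D})$. We claim that $\mu(D\cup D')\le\mu(D)+\mu(D')$ for disjoint $D,D'$. Apply \eqref{eq:frob} to the matrix of $g$ with row positions $S\cup D$. Select the rows with $y_D=c_D$, and the columns that agree with $a^{D'}$ on $F\setminus D$. The selected rows contain the matrix of $g|_{F=a^D}$. The selected columns contain that of $g|_{F=a^{D'}}$. Their intersection is that of $g|_{F=a^{D\cup D'}}$. The whole matrix has rank at most $\bar\rho$, which proves the claim. Now $F\ne\emptyset$ and $\mu(F)=\bar\rho$, so some $i=i(S)\in F$ satisfies
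\begin{equation}
\label{eq:drop}
\rk_S(g|_{F=a^{\{i\}}})\le(1-1/t)\bar\rho.
\end{equation}

We next release the other positions of $F$. Split $F\setminus\{i\}$ into any two sets $E$ and $E'$. Let $g'$ be the restriction of $g$ to $y_i=c_i$ and $y_{E'}=a_{E'}$. Apply \eqref{eq:frob} to $g$ with row positions $S\cup E\cup\{i\}$, selecting the rows with $y_i=c_i$ and the columns with $y_{E'}=a_{E'}$. The selected columns have rank at least $\rho$, so
\[
\rk_{S\cup E}(g|_{i=c_i})\le\rk_{S\cup E}(g')+\bar\rho-\rho.
\]
Apply it again with row positions $S\cup E$, selecting the rows with $y_E=a_E$ and the columns with $y_i=c_i$ and $y_{E'}=a_{E'}$. The selected rows have rank at least $\rho$, so
\[
\rk_{S\cup E}(g')\le\rk_S(g|_{F=a^{\{i\}}})+\bar\rho-\rho.
\]
Together with \eqref{eq:drop} and tightness, these give
\[
\rk_{S\cup E}(g|_{i=c_i})\le\big((1-4\varepsilon)(1+\varepsilon)+2\varepsilon\big)\rho\le(1-\varepsilon)\rho.
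\]
The side of $i$ is irrelevant, so this holds for every $E\subseteq F$. On the other hand, $\rk_{S\cup E}(g)\ge\rho$, and $(1-\varepsilon)^Q\le1/2$. Fixing $y_i=c_i$ thus lowers the term of $\Psi$ indexed by $S\cup E$ by at least $\rho^Q/2$, for every $E\subseteq F$. Some value $i$ of $i(S)$ accounts for at least a $1/t$ fraction of \eqref{eq:tight}. No term of $\Psi$ increases, so (ii) holds for this $i$.
\end{proof}

\head{Building the pointer program}

Under any split of the positions, a class is a union of at most $2^K$ combinatorial rectangles, one for each value of the partial sum on the row side. So the matrix of $f$ is covered by at most $4^K$ monochromatic rectangles. By \citet{auy}, a Boolean matrix with a cover by $N\ge2$ monochromatic rectangles has a deterministic protocol with $O(\log^2N)$ bits, and hence a partition into $2^{O(\log^2N)}$ monochromatic rectangles. Thus $\rk_S(f)$ and $\rk_S(1-f)$ are at most $2^{O(K^2)}$ for every $S$. On every box $\Omega$ where $f$ is nonconstant, the potential
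\[
\Phi(\Omega)=\log\Psi(f|_\Omega)+\log\Psi((1-f)|_\Omega)
\]
therefore lies between $0$ and $O(QK^2)$. Neither summand increases when the box shrinks.

We first evaluate $f(y)$ by questions of the form ``is $y_i=b$?'', maintaining the box $\Omega$ of sequences consistent with the answers. While $f$ is nonconstant on $\Omega$, Lemma~\ref{lem:cert} gives $F$ and $c$ such that one function $g\in\{f|_\Omega,(1-f)|_\Omega\}$ vanishes on $y_F=c$. Apply Lemma~\ref{lem:potential} to $g$. In case (i), determine $y_F$ by asking about the remaining tokens of each position in turn. This takes at most $t$ yes answers and at least halves $\Psi(g)$. In case (ii), ask whether $y_i=c_i$. A yes multiplies $\Psi(g)$ by at most $1-\frac1{8t}$, and a no removes $c_i$ from $\Gamma_i$.

Each round strictly shrinks the box, so the procedure ends. In every round but the last, $\Phi$ falls by at least $1/(8t)$ for each yes answer. The number of yes answers on any input is thus at most
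\[
O(tQK^2)+t=O(t^3K^2)=O(k^{12}K^{50}).
\]

Finally, as observed by \citet{barcelo}, one pointer step simulates any run of no answers. List the instances that would be asked about if all further answers were no, and rank them in that order above all other instances. If the returned instance is on the list, it locates the next yes. Otherwise the procedure ends without another yes. Hence $\Hard(f)=O(k^{12}K^{50})$. \qed

\subsection{Proof of Corollary \ref{cor:fo}}

Expanding the quantifiers gives circuits of constant depth $d\ge2$ and size $s=n^{O(1)}$, with unbounded AND and OR gates over the indicators $\mathbf 1[x_i=a]$ and their negations. Suppose that $f_n$ counts to $k$, and let $h:\{0,1\}^{2k}\to\{0,1\}$ give the label as a function of the edits applied. Each indicator becomes a constant or a literal, so $h$ has a circuit of the same depth and size.

By \citet{boppana}, such a circuit has average sensitivity $O((\log s)^{d-1})$. Here average sensitivity is the expected number of single-bit flips that change the output at a uniform input. Every edge of the cube between weights $k$ and $k+1$ changes $h$. Its average sensitivity is therefore at least $2k\binom{2k}k4^{-k}\ge\sqrt k$. Hence $\kappa(f_n)=O((\log n)^{2d-2})$, with a constant depending on the sentence. Theorem~\ref{thm:main} gives all the claims. \qed

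\subsection{Proof of Theorem \ref{thm:sink}}

Let $m\ge4$, and identify the $n=\binom m2$ positions with the edges of a complete graph on $m$ vertices. The bit at a position directs its edge. Let $f_n=1$ if some vertex is a sink, meaning that all its edges point to it. Name the vertices by the first $m$ positions, and use predicates for being a vertex and for being the smaller or larger endpoint of an edge. The rule is then defined by a sentence with one existential and one universal quantifier.

There is at most one sink, so $f_n^{-1}(1)$ is a disjoint union of $m$ boxes. Under any split these are $m$ disjoint rectangles. By \citet{yannakakis}, a Boolean matrix whose ones are partitioned into $m$ rectangles has a deterministic protocol with $O(\log^2m)$ bits. This gives the communication bound.

Suppose that $f_n$ counts to $j$. In the cube of $2j$ edit bits, each of the $m$ boxes becomes a subcube or is empty. One of the two layers of weights $j$ and $j+1$ has label $1$. A subcube containing two points of either layer also contains a point of the other. Each point of the positive layer thus needs its own box, and $m\ge\binom{2j}{j+1}\ge2^{j-1}$. So $k=\kappa(f_n)+1=O(\log m)$.

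Put $K=\Expl(f_n)$. A uniform input has a sink with probability $m2^{1-m}\le1/2$. Some class of sink-free inputs therefore contains at least a $2^{-K-1}$ fraction of $\{0,1\}^n$. Let $X$ be uniform on this class, and obtain $Y$ by turning a uniformly chosen vertex into a sink. Each edge changes with probability at most $2/m$. Lemma~\ref{lem:spread} gives $2/m>\eta$, so $m=O(k^2K^7)$. Hence
\[
\Expl(f_n)=\Omega\big((m/\log^2m)^{1/7}\big)=\Omega(n^{1/15}).
\]
The bound for $\Soft(f_n)$ follows from Theorem~\ref{thm:main}(a). \qed

\end{document}
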